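# Marginally Invariant Distance Dependent Models Are Driven by Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the marginally invariant probability models that see their data points only through pairwise distances. The distances may come from any class that is closed under adding weighted features, and the only regularity assumption is continuity at distance zero. If the class contains even one matrix that is not a matrix of squared Euclidean distances, then every such model ignores the distances. Otherwise the model extends uniquely to all squared Euclidean distances, and it is obtained by evaluating a reversible random function at a squared exponential Gaussian process. Gaussian processes are thus forced even for Manhattan distances, which have no rotational symmetry. For random partitions we obtain a distance dependent form of Kingman's paintbox. We also show that the probability that two points share a cluster cannot follow the window, exponential or logistic decay.

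## 1 Introduction

Priors over partitions allow a clustering model to learn its number of clusters from data. For exchangeable data the available priors are completely understood. Kingman (1978) proved that each one draws a random list of cluster weights and then assigns the points independently according to those weights. The Chinese restaurant process (CRP) is the best known example.

Many data sets come with distances, and we would like nearby points to cluster together. The distance dependent CRP of Blei and Frazier (2011) turns any distance matrix into a prior with this behavior. In exchange it gives up *marginal invariance*, the requirement that integrating out a point be the same as never having included it. Blei and Frazier proved that their process is marginally invariant only when it reduces to independent traditional CRPs. They contrasted it with random-measure models, such as dependent Dirichlet processes (MacEachern, 1999), which always have the property.

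Their result concerns one construction, and it raises a question about all constructions. When can a model be both a function of the distances and marginally invariant? When it can, what are the possibilities?

In this paper, we answer both questions for every additive class of distances. Examples include network distances, Manhattan distances, squared Euclidean distances, and sums over features of any fixed dissimilarity. We assume no form for the model, and we allow it to depend on the order of the data. Only two things can happen. Either every marginally invariant model ignores the distances, or the distances embed in Hilbert space and the models are exactly those generated from a squared exponential Gaussian process by what we call a reversible landscape.

Two observations drive the proof. First, there are two configurations of four binary feature vectors that have the same pairwise distances but different fourth moments. A model that cannot tell them apart cannot depend appreciably on any one feature, and so its features can be replaced by Gaussian ones. Second, a Euclidean model looks the same from every choice of origin. Moving the origin far away constrains the covariances of its latent Gaussian variables to be mixtures of exponentials.

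**Related work.** For second moments the answer is classical. Schoenberg (1938b) described the covariance functions that are valid in all Euclidean spaces, and Bretagnolle, Dacunha-Castelle and Krivine (1966) did the same for $L^p$. Our theorem concerns entire joint distributions.

Several priors use Gaussian processes to set cluster weights (Sudderth and Jordan, 2008; Rodríguez and Dunson, 2011). Others work directly with distances and forgo marginal invariance (Dahl, Day and Tsai, 2017). Franzolini et al. (2025) develop a paintbox theory for finitely many groups, with no constraint from distances.

For the class of all metrics, our negative result is close to known ones. Barritault, Jahel and Joseph (2024) prove a de Finetti theorem on the rational Urysohn space. Angel, Kechris and Lyons (2014) find a similar contrast between general and Euclidean metrics for random orderings. Aldous (1985) asked for a description of the processes invariant under the isometries of the infinite Hamming cube, and Austin (2008) showed that there is none of the usual kind. Dependence on distances alone is a stronger condition, since configurations with equal Manhattan distances need not be related by an isometry of the whole space.

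We borrow two main tools. One is the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010), which Raghavendra (2008) used to pass from discrete to Gaussian inputs in rounding algorithms. The other is the Gaussian description of rotation invariant random functionals (Kallenberg, 1995), along with the related decomposition of Gaussian polynomials into asymptotically normal pieces (De and Servedio, 2014; Herry, Malicet and Poly, 2024). Appendix B.2 proves the form of this material that we need, and we claim no novelty for it. Our contributions are the extension from any additive class to Hilbert space and the classification under translations.

The paper proceeds as follows. Section 2 defines distance dependent models, and Section 3 constructs them from Gaussian processes. Section 4 states the characterization, and Section 5 applies it to partitions. The proofs are in the appendices.

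## 2 Distance dependent models

Following the restaurant terminology, we call data points customers and clusters tables.

**Classes of distances.** A *distance matrix* is a finite symmetric matrix with entries in $[0,\infty)$ and zero diagonal. We do not require the triangle inequality. For an $n\times n$ matrix $D$ and any map $\sigma:[m]\to[n]$, let $D^\sigma_{ij}=D_{\sigma(i)\sigma(j)}$. This operation reorders, removes or duplicates customers.

A class $\mathcal C$ of distance matrices is *additive* if it contains a nonzero matrix, is closed under $D\mapsto D^\sigma$, and is closed under nonnegative linear combinations of matrices of the same size. The last condition says that we may add and reweight features. For any dissimilarity $\rho$, the matrices $\sum_l w_l\,\rho(x_{il},x_{jl})$ form an additive class. So do all finite pseudometrics, which are the shortest path distances in weighted networks.

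Two classes play a special role. The class $\mathsf{Euc}$ consists of the matrices $|x_i-x_j|^2$ with the $x_i$ in the Hilbert space $H=\ell^2$. The class $\mathsf{Man}$ consists of the Manhattan distance matrices. These are the nonnegative combinations of *cuts*, where a cut splits the customers into two groups and puts distance one between the groups. Every additive class contains $\mathsf{Man}$, since cuts arise by duplicating two customers.

**Models.** Let $S$ be a compact metric space, and let $M$ be the space of probability measures on $S$. A *model* on $\mathcal C$ assigns to each $n\times n$ matrix $D\in\mathcal C$ a distribution $P_D$ for observations $y_1,\dots,y_n\in S$. We assume no symmetry under reordering, so sequential constructions are included.

The model is *marginally invariant* if deleting $y_i$ from a draw of $P_D$ gives a draw of $P_{D'}$, where $D'$ is $D$ without row and column $i$. It is *continuous at zero* if the law of two customers at distance $d$ converges weakly, as $d\to0$, to the law of two customers at distance $0$.

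**Seating models.** A *seating model* assigns a random partition to each $D\in\mathcal C$. We treat it as a model with $S=[0,1]$ by giving each table an independent uniform label. Let $\varphi(d)$ be the probability that two customers at distance $d$ share a table. Continuity at zero means that $\varphi(d)\to\varphi(0)$. We do not require $\varphi(0)=1$.

## 3 Gaussian landscapes

We now build models on $\mathsf{Euc}$. For $a\ge0$ and nonzero $x,x'\in H$, define

$$
h_a(q)=\frac{e^{aq}-1}{a},\qquad
r_a(x,x')=\frac{h_a(\langle x,x'\rangle)}{\sqrt{h_a(|x|^2)\,h_a(|x'|^2)}},
$$

with $h_0(q)=q$. For $a>0$, $r_a$ is the correlation function of a Gaussian process with covariance $e^{-a|x-x'|^2/2}$, conditioned on its value at the origin. For $a=0$ it is the correlation function of a random linear map.

To allow many length scales at once, we replace $a$ by a nonnegative self-adjoint operator $A$, possibly unbounded, on a separable Hilbert space $E$. A *standard Gaussian vector* on $E$ is a centered Gaussian family $(\xi v)_{v\in E}$ with covariance $\langle v,w\rangle$. A *functional* on $E$ is a measurable function of such a vector, defined almost surely. Let $B(x)$, for $x\neq0$, be jointly Gaussian standard vectors with

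$$
\operatorname{Cov}\big(B(x)v,\,B(x')w\big)=\langle v,r_A(x,x')w\rangle .
$$

When $A$ is diagonal, the coordinates of $B$ are independent processes of the kind just described.

**Landscapes.** A *landscape* $\zeta=(A,Z)$ consists of such an operator, a point $Z_0\in M$, and an $M$-valued functional $Z_t$ for each $t>0$. For a random landscape we take $E=\ell^2$, and we ask that $(1+A)^{-1}$ be strongly measurable and that each $Z_t$ be a random element of $L^2$. Given $D\in\mathsf{Euc}$, choose points with $|x_i-x_j|^2=D_{ij}$ and generate the data in three steps.

1. Draw the landscape $\zeta$.
2. Draw $B$ given $\zeta$, and set $X(x)=Z_{|x|^2}(B(x))$ and $X(0)=Z_0$.
3. For each customer $i$, independently draw $y_i\sim X(x_i)$.

For fixed $\zeta$, the law of $(X(x_i))_i$ depends only on the Gram matrix $K$ of the points. We denote it by $\nu_\zeta(K)$. Proposition 11 shows that $\nu_\zeta$ records exactly the landscape up to a rotation of $E$, once unused directions are discarded.

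**Reversibility.** For a general landscape the result depends on where we put the origin. Moving the origin by squared distance $t$ in a new direction replaces $\zeta$ with its *shift* $\theta_t\zeta=(A,Z')$, where

$$
Z'_s(b)=Z_{t+s}\big(R\,\xi+(1-R^2)^{1/2}\,b\big),\qquad R=\big(h_A(t)/h_A(t+s)\big)^{1/2}. \tag{1}
$$

Here $\xi$ is a fresh standard Gaussian vector, the same for all $s\ge0$. A random landscape is *reversible* if $Z_t(\xi)\to Z_0$ in probability as $t\to0$ and, for each $t>0$, the pairs $(\nu_\zeta,\nu_{\theta_t\zeta})$ and $(\nu_{\theta_t\zeta},\nu_\zeta)$ have the same finite-dimensional distributions. This is detailed balance, up to rotation, for the Markov step in Eq. (1).

**Examples.** Take $A=a>0$, a standard Gaussian vector $g$, and any $M$-valued functional $F$. Let $Z_t(b)=F(e^{-at/2}g+\sqrt{1-e^{-at}}\,b)$. The shift moves $g$ by an Ornstein–Uhlenbeck step, so the landscape is reversible. It generates a function of stationary Gaussian processes.

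Next take $A=0$ and a stationary, stochastically continuous process $Y:\mathbb R^m\to M$. Let $Z_t(b)=Y(\sqrt t\,b)$. The shift translates $Y$ by a symmetric random vector, so this landscape is also reversible. It generates the model that projects the data randomly into $\mathbb R^m$ and applies $Y$.

## 4 Marginal invariance

Our main result is that there are no other constructions.

**Theorem.** *Let $\mathcal C$ be an additive class, and let $P$ be a model on $\mathcal C$ that is continuous at zero.*

*(a) If $\mathcal C\not\subset\mathsf{Euc}$, then $P$ is marginally invariant if and only if there is one random probability measure $X$ such that $P_D=\mathbb E\,X^{\otimes n}$ for every $n$ and every $n\times n$ matrix $D\in\mathcal C$.*

*(b) If $\mathcal C\subset\mathsf{Euc}$, then $P$ is marginally invariant if and only if it is generated by a reversible random landscape $\zeta$. In that case $P$ has a unique marginally invariant extension to $\mathsf{Euc}$, and $P$ determines the law of $\nu_\zeta$.*

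Part (a) applies to network distances, and to the distances $\|x-x'\|_p^p$ with $p>2$. In these settings no redesign of the distance dependent CRP can restore marginal invariance while remaining continuous at zero and sensitive to distance.

Part (b) applies to $\|x-x'\|_p^p$ for $0<p\le2$ (Schoenberg, 1938a). All of these classes carry the same models. In particular, a model specified only for Manhattan distances determines a valid model for squared Euclidean distances, including those that violate the triangle inequality.

Some continuity is needed. Running an independent CRP within each group of customers at distance zero is marginally invariant on all pseudometrics. This example appears in the appendix of Blei and Frazier (2011).

## 5 Tables and decay functions

For seating models the theorem gives a paintbox with one list of tables, shared by all locations.

**Corollary 1.** *Consider a marginally invariant seating model on an additive class $\mathcal C$, continuous at zero. If $\mathcal C\not\subset\mathsf{Euc}$, it is an exchangeable partition that ignores the distances. Otherwise it is generated as follows. Draw an operator $A$ together with functions $p_1,p_2,\ldots\ge0$ whose sum is at most one, and then draw $B$. Independently for each $i$, seat customer $i$ at table $k$ with probability $p_k(|x_i|^2,B(x_i))$, and alone with the remaining probability.*

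Here the weights at the origin do not involve $B$. The representation restricts how the tendency to sit together can decay.

**Corollary 2.** *Under the same assumptions, $\varphi$ is completely monotone. It is not a positive multiple of the window decay $1[d<a]$, the logistic decay $1/(1+e^{d-a})$, or the exponential decay $e^{-d/a}$, for any $a>0$.*

These are the three decay shapes that Blei and Frazier use for customer links. The exponential case is invisible to covariance arguments, since $e^{-d/a}$ is completely monotone. The Mondrian process (Roy and Teh, 2008) even achieves it for Manhattan distances. But that process uses the bounding box of the points, which their distances do not determine.

Slower decays are possible. Cut $H$ by a Poisson process of hyperplanes with standard Gaussian normals and offsets distributed by Lebesgue measure. The resulting seating model is marginally invariant and has $\varphi(d)=e^{-c\sqrt d}$.

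## 6 Discussion

We have determined when distance dependence is compatible with marginal invariance, and we have described the models that have both properties. A modeler who wants both needs distances that embed in Hilbert space, and then loses nothing by building the prior from Gaussian processes.

The theorem concerns rules that accept any number of features. It does not restrict models designed for one fixed space, such as a time axis. Nor does it enumerate the reversible landscapes, which include every stochastically continuous stationary process in every finite dimension. Two natural next steps are a quantitative version in large finite dimension and a search for landscapes that admit collapsed Gibbs samplers.

## A Reduction to Euclidean distances

### A.1 Random measures

Fix a dense sequence $(\eta_l)$ in the unit ball of $C(S)$, and identify $\mu\in M$ with $(2^{-l}\int\eta_l\,d\mu)_{l\ge1}$. Then $M$ is a compact convex subset of the unit ball of $\ell^2$.

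A *field* on $\mathcal C$ is a family of laws $Q_D$ for $(X_1,\dots,X_n)\in M^n$ with two properties. First, $(X_{\sigma(i)})_i$ has law $Q_{D^\sigma}$ for every map $\sigma$. Second, the quantity $\omega(d)=\mathbb E\|X_1-X_2\|^2$, computed for two customers at distance $d$, tends to zero with $d$.

Our first proposition is a converse to the fact that random-measure models are marginally invariant.

**Proposition 1.** *The formula $P_D=\mathbb E[X_1\otimes\cdots\otimes X_n]$ gives a bijection from fields to marginally invariant models that are continuous at zero.*

*Proof.* A field clearly gives such a model. Conversely, fix $P$ and $D$. Consider customers $(i,r)\in[n]\times\mathbb N$, ordered first by $r$ and then by $i$, with distance $D_{ij}$ between $(i,r)$ and $(j,r')$. Marginal invariance and Kolmogorov's theorem give observations $y_{i,r}$ for all of them.

Every subsequence of the vectors $(y_{1,r},\dots,y_{n,r})$, $r\in\mathbb N$, has the same law. By Ryll-Nardzewski's theorem (Kallenberg, 2005, Theorem 1.1), such a sequence is conditionally i.i.d. given a random law on $S^n$. Let $X_1,\dots,X_n$ be the marginals of that law. For any $\sigma:[m]\to[n]$, the observations $y_{\sigma(1),1},\dots,y_{\sigma(m),m}$ show that

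$$
P_{D^\sigma}=\mathbb E\big[X_{\sigma(1)}\otimes\cdots\otimes X_{\sigma(m)}\big].
$$

These are all the joint moments of the $X_i$. They determine $Q_D$ and give the first property of a field. For the second, note that $\mathbb E(\int\eta\,dX_1-\int\eta\,dX_2)^2$ is twice the difference between the values of $\mathbb E\,\eta(y_1)\eta(y_2)$ at distances $0$ and $d$. ∎

We study a field by giving the customers many random features. Let $\Delta\in\mathcal C$ be indexed by a finite set $\Sigma$. The distances $N^{-1}\sum_j\Delta(x^j,x'^j)$ on $\Sigma^N$ belong to $\mathcal C$, so the field defines a random function $f_N:\Sigma^N\to M$.

For a law $\pi$ on $\Sigma^n$, we say that $x_1,\dots,x_n\in\Sigma^N$ are *drawn from $\pi$* if the columns $(x_1^j,\dots,x_n^j)$ are i.i.d. with law $\pi$ and independent of $f_N$. Put $D(\pi)_{ik}=\mathbb E_{s\sim\pi}\Delta(s_i,s_k)$.

**Proposition 2.** *If $x_1,\dots,x_n$ are drawn from $\pi$, then $(f_N(x_i))_i$ converges in law to $Q_{D(\pi)}$. Moreover, $Q_D$ is continuous in $D\in\mathsf{Man}$.*

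*Proof.* Let $D,D'\in\mathcal C$ have size $n$. Consider $2n$ customers with distances $D^\sigma+\delta D'^\tau$, where $\sigma(i)=\sigma(n+i)=i$, $\tau(i)=1$ and $\tau(n+i)=i$. The first $n$ have matrix $D$, the last $n$ have matrix $D+\delta D'$, and customers $i$ and $n+i$ are at distance $\delta D'_{1i}$.

This couples $Q_D$ and $Q_{D+\delta D'}$ with mean squared error $\sum_i\omega(\delta D'_{1i})$, uniformly in $D$. Hence $Q$ is continuous in the weights of a nonnegative combination of finitely many fixed matrices.

The distance matrix of the $x_i$ is a combination of the matrices $\Delta^s$, $s\in\Sigma^n$, whose weights converge to $\pi(s)$. This gives the first claim. A convergent sequence in $\mathsf{Man}$ has bounded weights on the nonzero cuts, and passing to subsequences gives the second. ∎

### A.2 Manhattan distances

**Proposition 3.** *Every field on $\mathsf{Man}$ extends to a field on $\mathsf{Euc}$.*

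*Proof.* Fix $\lambda>0$, and take $\Sigma=\{-1,1\}$ with distance $\lambda$ between its two points. Write any one coordinate of $f_N$ as a multilinear polynomial,

$$
g(x)=\sum_{\alpha\subset[N]}\hat g(\alpha)\prod_{j\in\alpha}x^j .
$$

We first show that $g$ has low degree, up to a small error. If $x_1,x_2$ are drawn from uniform signs with correlation $\rho\in(0,1)$, then $\mathbb E(g(x_1)-g(x_2))^2=2\,\mathbb E\sum_\alpha\hat g(\alpha)^2(1-\rho^{|\alpha|})$. By Proposition 2,

$$
\limsup_N\ \mathbb E\sum_{|\alpha|>k}\hat g(\alpha)^2\le\frac{\omega(\lambda(1-\rho)/2)}{2(1-\rho^k)}. \tag{2}
$$

Since $\rho$ may be taken close to one, the left side tends to zero as $k\to\infty$.

We next show that no feature is influential. For $c\in\{1/4,1/2\}$, consider the probability distribution on $\{-1,1\}^4$ given by

$$
\pi_c(s)=\tfrac1{16}\big(1+\tfrac12s_1s_2+\tfrac12s_3s_4+c\,s_1s_2s_3s_4\big).
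$$

The matrix $D(\pi_c)$ does not depend on $c$. When four points are drawn from $\pi_c$, expanding the product gives

$$
\mathbb E\prod_{i=1}^4g(x_i)=\mathbb E\sum_{\alpha,\beta}\hat g(\alpha)^2\hat g(\beta)^2\,2^{-|\alpha|-|\beta|}\,(4c)^{|\alpha\cap\beta|}.
$$

By Proposition 2, the difference between the two values tends to zero. Let $\mathrm{Inf}_j=\sum_{\alpha\ni j,\,|\alpha|\le k}\hat g(\alpha)^2$. Because $2^r-1\ge r$, the difference is at least $4^{-k}\,\mathbb E\sum_j\mathrm{Inf}_j^2$. Also $\sum_j\mathrm{Inf}_j\le k$, so the Cauchy–Schwarz inequality gives

$$
\mathbb E\sum_j\mathrm{Inf}_j^{3/2}\to0. \tag{3}
$$

Now let $K$ be any correlation matrix. Let $z_1,\dots,z_n\in\mathbb R^N$ have i.i.d. columns with law $N(0,K)$, and evaluate the multilinear polynomial $f_N$ at these points. Each coordinate has second moment at most one, so the resulting laws are tight in $(\mathbb R^{\mathbb N})^n$. Let $Q^\lambda_K$ be their limit along a fixed free ultrafilter. These limits are consistent under all maps $\sigma$.

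Suppose that $K$ is the covariance of a centered law $\pi$ on $\{-1,1\}^n$. We claim that

$$
Q^\lambda_K=Q_{D(\pi)},\qquad\text{where } D(\pi)_{ik}=\lambda(1-K_{ik})/2. \tag{4}
$$

This follows from the replacement argument of Mossel et al. (2010). Take a bounded test function of finitely many coordinates, with three bounded derivatives. Truncate those coordinates of $f_N$ at degree $k$. The mean squared error is the same for sign and Gaussian inputs, and Eq. (2) controls it.

Given $f_N$, replace the sign columns by Gaussian columns one at a time. Each truncated polynomial is affine in column $j$, with a slope whose second moment is $\mathrm{Inf}_j$. By hypercontractivity, the third absolute moment of the slope is at most $C_k\mathrm{Inf}_j^{3/2}$. The two kinds of column have equal means and covariances. Taylor's theorem therefore bounds the total change by a constant times $\sum_j\mathrm{Inf}_j^{3/2}$, summed over the coordinates involved. Eq. (3) and Proposition 2 now give Eq. (4).

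Every $2\times2$ correlation matrix is a covariance of signs. Thus $Q^\lambda$ takes its one-point and two-point laws from $Q$. In particular, $Q^\lambda_K$ is concentrated on $M^n$ for every $K$.

Finally, for $D\in\mathsf{Euc}$ the matrix $K_{ik}=e^{-2D_{ik}/\lambda}$ is a correlation matrix. Define $\bar Q_D$ as the ultrafilter limit of $Q^\lambda_K$ as $\lambda\to\infty$ through the integers. This family is consistent under all maps $\sigma$. If $D\in\mathsf{Man}$, then $K$ is a covariance of signs: this is clear for one weighted cut, and in general we multiply independent sign vectors. Since $\lambda(1-K_{ik})/2\to D_{ik}$, Eq. (4) and Proposition 2 give $\bar Q_D=Q_D$. In particular $\bar Q$ has the same function $\omega$ as $Q$, so it is a field. ∎

### A.3 General distances

The next proposition shows that the Manhattan matrices determine a field on any larger class.

**Proposition 4.** *Two fields on an additive class that agree on $\mathsf{Man}$ are equal.*

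*Proof.* Fix a nonzero $n\times n$ matrix $D$ in the class. For a small $\delta>0$, take $\Sigma=[n]$ and $\Delta=D/\delta$. Under $\pi_1$, let $s=(1,\dots,n)$ with probability $\delta$, and otherwise let all $s_i$ equal one uniform element of $[n]$. Then $D(\pi_1)=D$. Let $\beta_1,\dots,\beta_n$ be the marginals of $\pi_1$, and let $\pi_0$ be their product. For complex $z$, put $\pi_z=(1-z)\pi_0+z\pi_1$.

As $\delta\to0$, the matrix $\delta D(\pi_0)$ tends to one whose off-diagonal entries are equal and positive. That matrix is interior to $\mathsf{Man}$, because it is a positive combination of all the cuts and the cuts span the symmetric matrices with zero diagonal. We may therefore fix $\delta$ so that $D(\pi_t)\in\mathsf{Man}$ for all small $t\ge0$.

We claim that there is $r>0$ such that, for all $N$, all $|z|\le r$ and all functions $g_i$ on $\Sigma^N$,

$$
\Big|\int\prod_ig_i(x_i)\,d\pi_z^{\otimes N}\Big|\le\prod_i\|g_i\|_{L^2(\beta_i^{\otimes N})}. \tag{5}
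$$

Choose orthonormal bases $(\chi_{i,a})_{0\le a<n}$ of $L^2(\beta_i)$ with $\chi_{i,0}=1$, and set $\Theta(a)=|\int\prod_i\chi_{i,a_i}\,d\pi_z|$. Then $\Theta(0)=1$. If exactly one $a_i$ is nonzero then $\Theta(a)=0$, and if two or more are nonzero then $\Theta(a)\le C|z|$. For nonnegative unit vectors $u_i$, let $\varepsilon^2=\max_i(1-u_i(0)^2)$. For small $|z|$ we have

$$
\sum_a\Theta(a)\prod_iu_i(a_i)\le\sqrt{1-\varepsilon^2}+Cn^n|z|\,\varepsilon^2\le1 .
$$

Expand each $g_i$ in the product basis and take absolute values. Applying this inequality to one of the $N$ features at a time proves Eq. (5).

For continuous functions $\psi_i$ on $M$ bounded by one, consider the polynomials

$$
\Psi_N(z)=\mathbb E\int\prod_i\psi_i(f_N(x_i))\,d\pi_z^{\otimes N}.
$$

For $0\le t<1$ we have $\pi_{t+(1-t)z}=t\pi_1+(1-t)\pi_z$. Expand the $N$th power of this mixture, fix the columns governed by $\pi_1$, and apply Eq. (5) to the others. This shows that $|\Psi_N|\le1$ on a connected complex neighborhood of $[0,1)$ that does not depend on $N$.

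By Proposition 2 and Montel's theorem, $\int\prod_i\psi_i\,dQ_{D(\pi_t)}$ is analytic in $t\in[0,1)$. It is continuous at $t=1$ by the proof of Proposition 2. The two fields agree for small $t$, so they agree at $t=1$. ∎

**Proposition 5.** *If $\mathcal C\not\subset\mathsf{Euc}$, then every field on $\mathcal C$ has $X_1=\cdots=X_n$ almost surely.*

*Proof.* Let $c(d)=\mathbb E\langle X_1,X_2\rangle$ at distance $d$. By Propositions 2 and 3, $c(|x-x'|^2)$ is a continuous positive definite kernel on $H$. Schoenberg (1938b) shows that such a $c$ is the Laplace transform of a finite positive measure. Hence $c$ is differentiable on $(0,\infty)$, with $c'\le0$.

Take $D\in\mathcal C\setminus\mathsf{Euc}$. By the embedding criterion of Schoenberg (1938a), there is a vector $w$ with $\sum_iw_i=0$ and $w^\top Dw>0$. For $t,\varepsilon>0$, give customers $(i,r)\in[n]\times[m]$ the distances $\varepsilon D_{ij}+t\,1[r\ne r']$. This matrix lies in $\mathcal C$. Expanding $\mathbb E\|m^{-1}\sum_{i,r}w_iX_{i,r}\|^2\ge0$ and letting $m\to\infty$ gives

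$$
\sum_{i,j}w_iw_j\,c(t+\varepsilon D_{ij})\ge0 .
$$

Divide by $\varepsilon$ and let $\varepsilon\to0$ to get $c'(t)\,w^\top Dw\ge0$. Thus $c$ is constant, and $\omega(d)=2(c(0)-c(d))=0$. ∎

## B A formal characterization for Euclidean distances

A field on $\mathsf{Euc}$ is the same as a stochastically continuous process $(X(x))_{x\in H}$ whose joint laws depend only on distances. We write $Q(K)$ for its law at points with Gram matrix $K$. This law is continuous in $K$, as we see by taking the points to be the columns of $K^{1/2}$. We write $J$ for the all-ones matrix and $\oplus$ for the block diagonal sum.

### B.1 Reversible landscapes

We begin with sufficiency.

**Proposition 6.** *A random landscape generates a field on $\mathsf{Euc}$ if and only if it is reversible.*

*Proof.* Let $|x_0|^2=t$. The identity $h_a(t+q)=h_a(t)+e^{at}h_a(q)$ shows that, for $x\perp x_0$ with $|x|^2=s>0$,

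$$
B(x_0+x)=R\,B(x_0)+(1-R^2)^{1/2}B'(x). \tag{6}
$$

Here $R$ is as in Eq. (1), and $B'$ is a copy of $B$ independent of $B(x_0)$. In addition, the values of $B$ on orthogonal subspaces are independent. Writing $\Phi(K)=\mathbb E\,\nu_\zeta(K)$, we obtain

$$
\nu_\zeta(K\oplus K')=\nu_\zeta(K)\otimes\nu_\zeta(K'),\qquad
\Phi\big(K\oplus(K'+tJ)\big)=\mathbb E\big[\nu_\zeta(K)\otimes\nu_{\theta_t\zeta}(K')\big]. \tag{7}
$$

By the first identity, the second lists all the joint moments of $\nu_\zeta$ and $\nu_{\theta_t\zeta}$. Detailed balance is therefore equivalent to

$$
\big((X(x_i))_i,\ (X(x_0+x'_j))_j\big)\overset d=\big((X(x_0+x_i))_i,\ (X(x'_j))_j\big) \tag{8}
$$

whenever $x_0$, $\{x_i\}$ and $\{x'_j\}$ lie in three orthogonal subspaces. The two configurations in Eq. (8) have the same distances. So a landscape that generates a field is reversible.

Conversely, suppose that the landscape is reversible. Eq. (8) gives $\Phi(K+tJ)=\Phi(K)$. Let $D$ come from affinely independent points, and assign them arbitrary real *levels* $\tau_i$. The matrix $(\tau_i+\tau_j-D_{ij})/2$ is positive definite on vectors with zero sum, so it becomes a Gram matrix after we add a large multiple of $J$. Applying $\Phi$ defines a law $\Phi(D,\tau)$. These laws are consistent under removal of points, and they are unchanged when a constant is added to all levels. We must show that they do not depend on $\tau$.

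Let $w(d,\tau)$ be $\mathbb E\|X_1-X_2\|^2$ for two points at distance $d>0$ whose levels differ by $\tau$. Put $\omega(d)=w(d,d)$, which tends to zero with $d$ by assumption. Apply Eq. (8) with $|x_1|^2=s$ and $x'_1=0$. It gives $w(s+t,t-s)=\omega(s+t)$, so $w(d,\tau)=\omega(d)$ when $|\tau|\le d$.

Now place $m$ points at each of several levels, with all mutual distances equal to $d$. Let $\bar X_\tau$ be the average of $X$ over level $\tau$. For distinct levels,

$$
\mathbb E\|\bar X_\tau-\bar X_{\tau'}\|^2=w(d,\tau-\tau')-(1-1/m)\,\omega(d).
$$

Letting $m\to\infty$, we see that $(w(d,\tau-\tau')-\omega(d))^{1/2}$ is a pseudometric on $\mathbb R$. It vanishes when $|\tau-\tau'|\le d$, so it vanishes everywhere. Thus $w(d,\tau)=\omega(d)$ for all $\tau$.

Given affinely independent $x_i$ with levels $\tau_i$, adjoin the points $x_i+\sqrt\delta\,e_i$ at level zero, where the $e_i$ are new orthonormal directions. The enlarged set is affinely independent. The value at each new point is within $\omega(\delta)$ of the value at its partner in mean square. So $\Phi(D,\tau)$ is the limit, as $\delta\to0$, of laws that do not involve $\tau$.

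The same perturbation shows that $\Phi(K)=\lim_{\delta\to0}\Phi(K+\delta\,\mathrm{Id})$ for every Gram matrix $K$. This covers affinely dependent points. Hence $\Phi(K)$ depends only on the distances. ∎

### B.2 Rotations

It remains to show that every field comes from a landscape. We first use only its invariance under rotations.

Let $V=\bigoplus_{k\ge1}V_k$ be a graded Hilbert space. For unit vectors $u\in H$, let $G(u)$ be jointly Gaussian standard vectors on $V$ with

$$
\operatorname{Cov}\big(G(u)v,\,G(u')w\big)=\sum_k\langle v_k,w_k\rangle\langle u,u'\rangle^k .
$$

A *tensor model* consists of a separable $V$, a point $F_0\in M$, and an $M$-valued functional $F_t$ on $V$ for each rational $t>0$. It defines $X(\sqrt t\,u)=F_t(G(u))$. Its *law* is the family $\nu=(\nu(K))_K$ indexed by rational Gram matrices, a point of a compact metrizable space. By continuity in $u$, it determines the law of $(F_t(G(u)))_{t,u}$. It also satisfies the first identity in Eq. (7).

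We use standard facts about Wiener chaos from Janson (1997). Let $\gamma_m$ be the standard Gaussian measure on $\mathbb R^m$. Let $\Gamma_m:H\to\mathbb R^m$ consist of $m$ independent standard Gaussian vectors on $H$.

Fix a free ultrafilter on the values of $m$. Let $\mathcal H$ be the ultraproduct of the spaces $L^2(\gamma_m)$, that is, the Hilbert space of bounded sequences with the limiting inner product. Let $\mathcal H_k$ consist of the sequences in the $k$th chaos, and let $\mathcal H_\infty$ be the closed span of all the $\mathcal H_k$.

The *flattenings* of an element of the $k$th chaos are the $m^j\times m^{k-j}$ matrices, $0<j<k$, formed from its symmetric kernel. Let $W_k\subset\mathcal H_k$ consist of the sequences whose flattenings tend to zero in operator norm, and put $W=\bigoplus_{k\ge1}W_k$.

**Proposition 7.** *There is a unitary map $\iota$ from the square integrable functionals on $W$ onto $\mathcal H_\infty$ that sends each polynomial in $\xi w^1,\dots,\xi w^r$, for homogeneous $w^l\in W$, to the same polynomial in $w^1,\dots,w^r$. If $\iota F^a=(f^a_m)_m$ for finitely many $a$, then $(f^a_m(\Gamma_mu_i))_{a,i}$ converges in law along the ultrafilter to $(F^a(G(u_i)))_{a,i}$.*

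*Proof.* Let $w,p,q$ lie in chaoses $k,j,k-j$, with kernels $\hat w,\hat p,\hat q$. Then $\langle w,pq\rangle=k!\langle\hat w,\hat p\otimes\hat q\rangle$. It follows that $W_k$ is exactly the set of elements of $\mathcal H_k$ orthogonal to all products $\mathcal H_j\mathcal H_{k-j}$ with $0<j<k$. In particular it is closed.

We apply the following theorem (Nualart and Peccati, 2005; Peccati and Tudor, 2005). A vector of chaos elements of fixed orders is asymptotically Gaussian if its covariance converges and $\|L^\top L\|_{\rm HS}\to0$ for every flattening $L$ of every entry. Since $\|L^\top L\|_{\rm HS}\le\|L\|_{\rm op}\|L\|_{\rm HS}$, the theorem applies to $(w^l_m(\Gamma_mu_i))_{l,i}$. The limit is $(G(u_i)w^l)_{l,i}$, and all moments converge by hypercontractivity. Hence $\iota$ is a well-defined isometry on polynomials. It extends to all functionals, and the claimed convergence follows by $L^2$ approximation.

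For surjectivity, let $\mathcal P_k$ be the closure of the polynomials of total degree at most $k$, counting elements of $W_j$ as having degree $j$. We show by induction that $\mathcal P_k=\mathcal H_0\oplus\cdots\oplus\mathcal H_k$. The case $k=0$ is clear. Multiplication is continuous in bounded degree, again by hypercontractivity. So the induction hypothesis puts all lower chaoses and all products $\mathcal H_j\mathcal H_{k-j}$ in $\mathcal P_k$. An element of $\mathcal H_k$ orthogonal to $\mathcal P_k$ then lies in $W_k\subset\mathcal P_k$, and is zero. ∎

**Proposition 8.** *For every field on $\mathsf{Euc}$ there is a unique distribution $\Pi$ on laws of tensor models such that $Q(K)=\int\nu(K)\,\Pi(d\nu)$ for all rational Gram matrices $K$.*

*Proof.* By the first identity in Eq. (7), $Q$ determines all moments of $\Pi$. This gives uniqueness.

For existence, regard $\mathbb R^m$ as a subspace of $H$. For rational $t$, take a jointly measurable version of $f^t_m(z)=X(\sqrt t\,z/|z|)$. If $K$ is the Gram matrix of points $\sqrt{t_i}\,u_i$, let $\nu_m(K)$ be the conditional law of $(f^{t_i}_m(\Gamma_mu_i))_i$ given these functions. The angles between the $\Gamma_mu_i$ converge to those between the $u_i$, so $\mathbb E\,\nu_m(K)\to Q(K)$.

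Let $\varepsilon_m(t,k)\in[0,1]$ be the squared norm of the part of $f^t_m$ in chaoses above $k$. The argument for Eq. (2), with $\rho$-correlated Gaussian inputs, gives

$$
\limsup_m\mathbb E\,\varepsilon_m(t,k)\le\frac{\omega(2t(1-\rho))}{2(1-\rho^k)} .
$$

The pairs $(\nu_m,\varepsilon_m)$ lie in a compact metrizable space. By Skorokhod's theorem, we may assume that a subsequence converges almost surely to some $(\nu,\varepsilon)$. Then $\mathbb E\,\nu(K)=Q(K)$. Also $\varepsilon(t,k)$ decreases in $k$ and its mean tends to zero, so it tends to zero almost surely.

Fix such an outcome, and choose deterministic functions $f^t_m$ that produce its values of $(\nu_m,\varepsilon_m)$. Use an ultrafilter that contains the subsequence. Every coordinate of $(f^t_m)_m$ lies in $\mathcal H_\infty$, so Proposition 7 gives functionals $F_t$ with law $\nu$. They take values in $M$, because $M$ is closed. There are countably many, so they depend on a separable graded subspace of $W$. ∎

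An isometric embedding $j$ of Hilbert spaces carries a functional $F$ to a functional $jF$. The next proposition says that the law of a tensor model determines it up to such embeddings.

**Proposition 9.** *Let $(F^a)$ and $(F'^a)$ be families of bounded real functionals on separable graded spaces $V$ and $V'$. Suppose that $(F^a(G(u)))_{a,u}$ and $(F'^a(G'(u)))_{a,u}$ have the same law. Then there are grade-preserving isometric embeddings $j,j'$ into a common graded space with $jF^a=j'F'^a$ for all $a$.*

*Proof.* By separability of $L^2$, we may assume that there are countably many indices $a$. Choose a homogeneous orthonormal basis $(v_b)$ of $V$. For $v_b\in V_k$, realize $G(u)v_b$ as $\sum_ig^b_i\,u_{i_1}\cdots u_{i_k}$, with independent standard Gaussian coefficients. For $z\in\mathbb R^m$, write $\hat z=z/|z|$ and put

$$
f^a_m(z)=F^a(G(\hat z)),\qquad
w^b_m(z)=m^{-k/2}\sum_{i\in[m]^k\text{ distinct}}g^b_i\,z_{i_1}\cdots z_{i_k}.
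$$

We claim that the following hold in probability as $m\to\infty$.

1. $\langle w^b_m,w^{b'}_m\rangle\to1[b=b']$.
2. The flattenings of $w^b_m$ tend to zero in operator norm.
3. For each polynomial $p$ in the coordinates, $\|f^a_m-p(w_m)\|_{L^2(\gamma_m)}\to\|F^a-p\|_{L^2}$.

The first is the law of large numbers. For the second, a flattening is $m^{-k/2}$ times an average of $k!$ matrices, each with independent entries that are standard Gaussian or zero. Its expected norm is at most $m^{-k/2}(m^{j/2}+m^{(k-j)/2})$.

For the third, note that $G(\hat z)v_b-w^b_m(z)$ is centered Gaussian given $z$. Its variance tends to zero in every $L^r(\gamma_m)$, since $|z|^2/m\to1$ and $\sum_i\hat z_i^4\to0$. We may therefore replace $p(w_m(z))$ by $p(G(\hat z))$. For $\psi=(F^a-p)^2$, the chaos expansion gives

$$
|\operatorname{Cov}(\psi(G(u)),\psi(G(u')))|\le|\langle u,u'\rangle|\operatorname{Var}\psi .
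$$

Independent directions in $\mathbb R^m$ are asymptotically orthogonal, so $\int\psi(G(\hat z))\,\gamma_m(dz)\to\mathbb E\psi$. This proves the third claim.

Do the same for $V'$. The two random families $(f^a_m)_{a,m}$ have the same law, so we may couple the constructions to make them equal. Pass to a subsequence along which the three claims hold almost surely for both, for all $p$ with rational coefficients.

Fix an outcome and an ultrafilter containing the subsequence. By the first two claims, $jv_b=(w^b_m)_m$ defines a grade-preserving isometry into $W$. By the third, with $p\to F^a$, we have $\iota(jF^a)=(f^a_m)_m$. The same holds for $j'$, and $\iota$ is injective. ∎

Each functional $F$ has a smallest closed subspace on which it depends, namely the closed span of the ranges of its chaos kernels. We call it $\operatorname{supp}F$. It satisfies $\operatorname{supp}(jF)=j\operatorname{supp}F$.

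### B.3 Translations

Rotations allow the latent covariances to be arbitrary power series in $\langle x,x'\rangle$ with nonnegative coefficients. We now show that translations leave only mixtures of the functions $h_a$.

We will choose models measurably from their laws. Tensor models with every $V_k=\ell^2$ form a standard Borel space, as do landscapes indexed by rational $t$. In both cases the map to the law $\nu$ is Borel. By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), such a map has a universally measurable right inverse on its image.

**Proposition 10.** *Every field on $\mathsf{Euc}$ is generated by a random landscape.*

*Proof.* Consider a tensor model. Let $\mathbf v=(v^t)_{t>0}$ be a collection of vectors $v^t\in\operatorname{supp}F_t$, with finitely many nonzero. Define

$$
\kappa_k(\mathbf v)=k!\,\Big\|\sum_tt^{-k/2}v^t_k\Big\|^2,\qquad k\ge1 .
$$

By Proposition 9, the set of sequences $\kappa(\mathbf v)$ depends only on the law $\nu$. We first prove that, for $\Pi$-almost every $\nu$, each of these sequences has the form

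$$
\kappa_k(\mathbf v)=\int_{[0,\infty)}a^{k-1}\,\mu_{\mathbf v}(da) \tag{9}
$$

for a finite positive measure $\mu_{\mathbf v}$.

*Moving the origin.* Fix a positive integer $T$ and a point with $|x_0|^2=T$. For $x\perp x_0$ with $|x|^2=t>0$ and for $v\in V_k$, the binomial theorem gives the joint representation

$$
G\Big(\frac{x_0+x}{\sqrt{T+t}}\Big)v=\sum_{i=0}^kb_{k,i}(t)\,G^{(i)}\Big(\frac{x}{|x|}\Big)v,\qquad
b_{k,i}(t)^2=\binom ki\frac{T^{k-i}t^i}{(T+t)^k}.
$$

The $G^{(i)}$ are independent, $G^{(i)}$ has covariance $\langle v,w\rangle\langle u,u'\rangle^i$, and $G^{(0)}=G(x_0/|x_0|)$. Conditionally on $G^{(0)}$, the process $x\mapsto X(x_0+x)$ is therefore a tensor model, with $i$th grade $\bigoplus_{k\ge i}V_k$. The support of its functional at $t$ lies in the closure of the vectors $(b_{k,i}(t)v_k)_{1\le i\le k}$, $v\in V$.

Take finitely many vectors of this form, arising from $v^t\in V$. Put $c_k=\|\sum_t(T+t)^{-k/2}v^t_k\|^2$. The corresponding sequence is

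$$
\kappa_i=i!\sum_k\binom kiT^{k-i}c_k=\sum_kkT^{k-1}c_k\;p^T_i(k/T),\qquad
p^T_i(a)=\prod_{l=1}^{i-1}\Big(a-\frac lT\Big).
$$

The sums converge because $T^kc_k$ decays geometrically. Define a linear form $L_T$ on polynomials by $L_T(p^T_i)=\kappa_i$. The display shows that

$$
L_T(p)\ge0\quad\text{whenever } p\ge0\text{ on }[0,\infty). \tag{10}
$$

Each $\kappa_i$ is continuous in the vectors. So Eq. (10) holds for every collection from the supports of the new tensor model.

Now start from a tensor model whose law is drawn from $\Pi$. The law of the new model is random, with mean $Q(K+TJ)=Q(K)$. By the uniqueness in Proposition 8, it also has distribution $\Pi$. Hence, for $\Pi$-almost every $\nu$, Eq. (10) holds for all $\mathbf v$ and all $T$.

As $T\to\infty$, the forms $L_T$ converge on each polynomial to the form with $L(a^{k-1})=\kappa_k$. So $L$ is nonnegative on polynomials that are nonnegative on $[0,\infty)$. By the solution of the Stieltjes moment problem, such a form is integration against a positive measure on $[0,\infty)$. This proves Eq. (9).

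*Constructing the operator.* Fix a tensor model satisfying Eq. (9). Since $\sum_k\kappa_kq^k/k!<\infty$ for small $q>0$, each $\mu_{\mathbf v}$ has an exponential moment. Signed measures with an exponential moment are determined by their moments. Polarization therefore gives signed measures $\mu_{\mathbf v,\mathbf w}$ that are bilinear in $(\mathbf v,\mathbf w)$, with $\mu_{\mathbf v,\mathbf v}=\mu_{\mathbf v}$.

We use Naimark's dilation. On the span of the symbols $1_I\otimes\mathbf v$, for Borel sets $I\subset[0,\infty)$, put

$$
\langle1_I\otimes\mathbf v,\,1_{I'}\otimes\mathbf w\rangle=\mu_{\mathbf v,\mathbf w}(I\cap I').
$$

This form is positive semidefinite, as we see by refining to disjoint sets. Let $E$ be the resulting Hilbert space, which is separable. Multiplication by indicators is a projection-valued measure on $E$. Let $A$ be the corresponding self-adjoint operator.

For $v\in\operatorname{supp}F_t$, let $[v]=1\otimes\mathbf v$, where $\mathbf v$ has the single entry $v$ at $t$. By Eq. (9), $\int h_a(t)\,\mu_{\mathbf v}(da)=\|v\|^2$. Thus $\Lambda_tv=h_A(t)^{1/2}[v]$ defines an isometry from $\operatorname{supp}F_t$ into $E$. If also $w\in\operatorname{supp}F_s$, $|x|^2=t$ and $|x'|^2=s$, then

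$$
\langle\Lambda_tv,\,r_A(x,x')\Lambda_sw\rangle=\int h_a(\langle x,x'\rangle)\,\mu_{\mathbf v,\mathbf w}(da)
=\sum_k\langle v_k,w_k\rangle\Big(\frac{\langle x,x'\rangle}{\sqrt{ts}}\Big)^k .
$$

Termwise integration is justified by $h_a(\sqrt{ts})^2\le h_a(t)h_a(s)$. So the variables $B(x)\Lambda_tv$ have the same joint law as the variables $G(x/|x|)v$. Setting $Z_t=\Lambda_tF_t$ and $Z_0=F_0$ gives a landscape, indexed by rational $t$, with law $\nu$.

*Filling in the remaining radii.* Choose this landscape measurably, with $\nu\sim\Pi$. The process $Y(x)=Z_{|x|^2}(B(x))$ has the law of the field at rational Gram matrices. By continuity along spheres, the same holds on all of $\{x:|x|^2\in\mathbb Q\}$. This set is dense, so $Y$ extends in $L^2$ to a copy of the field on $H$.

Let $|x_0|^2=t$ be irrational, and choose $s>0$ with $t+s$ rational. Take $x_1,x_2,\dots$ of squared norm $s$, orthogonal to each other and to $x_0$. By Eq. (6), the variables $Y(x_0+x_l)$ are i.i.d. given $\zeta$ and $B(x_0)$. Their averages converge to $Z_{t,s}(B(x_0))$, where $Z_{t,s}(\xi)\in M$ is the mean over $b$ of the right side of Eq. (1).

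Each average is within $\omega(s)$ of $Y(x_0)$ in mean square. Hence $Z_{t,s}$ converges in $L^2$ as $s\to0$. Its limit $Z_t$ does not depend on the direction of $x_0$, and $Y(x_0)=Z_t(B(x_0))$. ∎

We also justify the description of $\nu_\zeta$ given in Section 3. The *used part* of a landscape is the closed span of the vectors $1_I(A)v$, over Borel sets $I$, $t>0$ and $v\in\operatorname{supp}Z_t$.

**Proposition 11.** *Two landscapes satisfy $\nu_\zeta=\nu_{\zeta'}$ if and only if $Z_0=Z'_0$ and some unitary map between their used parts carries $A$ to $A'$ and each $Z_t$ to $Z'_t$.*

*Proof.* Sufficiency is clear. For necessity, let $V_k=E$ for all $k$. The isometries

$$
v\mapsto\Big(\big(A^{k-1}t^k/(k!\,h_A(t))\big)^{1/2}v\Big)_{k\ge1}
$$

from $E$ into $V$ realize $B(\sqrt t\,u)$ in terms of $G(u)$. Proposition 9 then gives unitary maps $U_t:\operatorname{supp}Z_t\to\operatorname{supp}Z'_t$. They carry $Z_t$ to $Z'_t$, and they preserve $\langle v,r_A(x,x')w\rangle$ for $v\in\operatorname{supp}Z_t$, $w\in\operatorname{supp}Z_s$, $|x|^2=t$ and $|x'|^2=s$.

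Differentiate this quantity in $q=\langle x,x'\rangle$ for $-\sqrt{ts}<q<0$. The result is the Laplace transform of the spectral measure of the pair $(v,w)$, weighted by the bounded positive function $(h_a(t)h_a(s))^{-1/2}$. So these spectral measures are preserved. The map $1_I(A)v\mapsto1_I(A')U_tv$ therefore extends to the required unitary. ∎

The propositions combine to give the characterization.

*Proof of the Theorem.* By Proposition 1 we may work with fields. Part (a) follows from Proposition 5, the converse being immediate.

For part (b), sufficiency is Proposition 6. For necessity, restrict the field to $\mathsf{Man}$ and extend it to $\mathsf{Euc}$ by Proposition 3. By Proposition 4, this extension is unique and agrees with the original field on $\mathcal C$. Proposition 10 gives a landscape, and Proposition 6 shows that it is reversible. By the first identity in Eq. (7), the extension determines all joint moments of $\nu_\zeta$. ∎

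## C Proofs for seating models

*Proof of Corollary 1.* The first case is part (a) of the theorem. In the second case, apply part (b) to the table labels. Customers share a table exactly when their labels are equal, so

$$
\varphi(|x-x'|^2)=\mathbb E\sum_{y\in[0,1]}X(x)\{y\}\,X(x')\{y\}.
$$

Given $\zeta$, let $\mathcal A$ be the countable set of atoms of $Z_0$ and of the mean measures $\mathbb E[Z_t(\xi)\mid\zeta]$ for rational $t>0$. We show that each $X(x)$ almost surely has no atoms outside $\mathcal A$. This is clear for $x=0$.

For $x\ne0$, take $x'$ not collinear with $x$, with $|x'|^2$ rational. Let $\rho<1$ be the absolute value of the cosine of their angle. The power series of $h_a$ gives $\|r_A(x,x')\|\le\rho$. Nelson's hypercontractive inequality (Janson, 1997, Chapter 5) then gives

$$
\mathbb E\big[F(B(x))F'(B(x'))\big]\le\|F\|_{1+\rho}\|F'\|_{1+\rho}
$$

for nonnegative functionals $F$ and $F'$.

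Let $\beta$ and $\beta'$ be the conditional means of $X(x)$ and $X(x')$ given $\zeta$, restricted to the complement of $\mathcal A$. For any partition of $[0,1]$ into intervals $I$, the conditional probability of a tie outside $\mathcal A$ is at most

$$
\sum_I\big(\beta(I)\beta'(I)\big)^{1/(1+\rho)}\le\max_I\beta'(I)^{\frac1{1+\rho}-\frac12}.
$$

Since $\beta'$ has no atoms, this tends to zero with the mesh. So $X(x)$ and $X(x')$ share no atom outside $\mathcal A$, and

$$
\mathbb E\sum_{y\notin\mathcal A}X(x)\{y\}^2\le\mathbb E\sum_y\big(X(x)\{y\}-X(x')\{y\}\big)^2=2\big(\varphi(0)-\varphi(|x-x'|^2)\big).
$$

Letting $x'\to x$ proves the claim. Now enumerate $\mathcal A$, and let $p_k(t,b)$ be the mass that $Z_t(b)$ gives to its $k$th element. A customer whose label is drawn from the nonatomic part of $X(x_i)$ sits alone. ∎

*Proof of Corollary 2.* By restricting to $\mathsf{Man}$ and extending, we may assume that $\mathcal C=\mathsf{Euc}$. The kernel $\varphi(|x-x'|^2)$ is positive definite and continuous on the diagonal, hence continuous. By Schoenberg's theorem, $\varphi$ is the Laplace transform of a finite positive measure.

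This rules out the window decay, which is discontinuous. It also rules out the logistic decay, whose expansion $e^{a-d}-e^{2(a-d)}+\cdots$ for $d>a$ has a negative coefficient.

Suppose that $\varphi(d)=ce^{-d/a}$ with $c>0$. Fix $x$ with $|x|^2=t>0$. Let $p_k$ be the weight of table $k$ at the origin, and let $q_k$ be the conditional mean of its weight at $x$ given $\zeta$. Using the origin, $x$, and a point of the same norm orthogonal to $x$, we find

$$
\mathbb E\sum_kp_k^2=\varphi(0),\qquad\mathbb E\sum_kp_kq_k=\varphi(t),\qquad\mathbb E\sum_kq_k^2=\varphi(2t).
$$

Hence $\mathbb E\sum_k(q_k-e^{-t/a}p_k)^2=0$, and so $\mathbb E\sum_kq_k=e^{-t/a}\,\mathbb E\sum_kp_k$. By the proof of Corollary 1, these two expectations are the mean total atomic masses of $X(x)$ and $X(0)$. They are equal because $X(x)$ and $X(0)$ have the same law, and they are positive because $c>0$. This is a contradiction. ∎
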